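# Sharp Limits on the Thresholding Parameter of a Newton Method for $\ell_2$-Regularized Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method NSLR of Wang, Xiu and Zhou selects a support by thresholding $z-\tau\nabla f(z)$. It is known to converge for $\tau$ up to order $\lambda^2/L^3$, where $\lambda$ and $L$ are the strong convexity and smoothness constants. We determine how large a fixed $\tau$ can be in the worst case. For logistic samples of norm at most $R$, with $R\ge\sqrt L$, the threshold has order $\ln(1+K)/(LK)$, where $K=\min\{L/\lambda,R/\sqrt\lambda\}$. Below it, the method converges from every feasible point. Above it, and up to $1/L$, there are five-feature datasets on which the method started at the origin breaks down in its second iteration. For general smooth strongly convex objectives we find the exact threshold for the existence of a decreasing step, which is asymptotic to $8\lambda/L^2$. With exact line search, which may increase the objective, the convergence threshold for that class has order $\sqrt{\lambda/L^3}$. Finally, the quadratic rate stated for NSLR can fail with its Armijo constant $1/2$, and it holds with any smaller constant.

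## 1. Introduction

Sparse logistic regression fits a linear classifier that uses only a few features. Given samples $x_i\in\mathbb R^p$ with labels $y_i\in\{0,1\}$, put $a_i:=(2y_i-1)x_i$ and $\phi(t):=\ln(1+e^{-t})$. The model studied in [1, 2] is
$$\min\ f(z):=\frac1n\sum_{i=1}^n\phi(\langle a_i,z\rangle)+\frac\lambda2\|z\|^2,\quad{\rm s.t.}\quad\|z\|_0\le s.\tag{1.1}$$
Let $\Sigma_s(z)$ be the family of index sets of $s$ largest entries of $z$ in absolute value. A point $z$ is *$\tau$-stationary* if, for some $\alpha\in\Sigma_s(z-\tau\nabla f(z))$, the gradient vanishes on $\alpha$ and $z$ vanishes outside $\alpha$ [1, 3]. The condition becomes stronger as $\tau$ grows, so one would like to run a solver with $\tau$ as large as possible.

### 1.1 The Newton method

At a feasible point $z$ with gradient $g$ and Hessian $H$, NSLR [1] picks $\alpha\in\Sigma_s(z-\tau g)$ and computes $d=u+v$ from
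$$u=-z_{\overline\alpha},\qquad {\rm supp}(v)\subseteq\alpha,\qquad (g+Hd)_\alpha=0.\tag{1.2}$$
The next iterate lies on the line
$$z(\sigma):=z+u+\sigma v.$$
The step $\sigma$ is the first of $1,c,c^2,\ldots$, with $c\in(0,1)$ fixed, that passes the Armijo test
$$f(z(\sigma))\le f(z)+\mu\sigma\langle g,d\rangle.\tag{1.3}$$
In [1], $\mu=1/2$. We allow any $\mu\in(0,1/2]$.

The discarded part $u$ is never damped, so the line need not pass through $z$, and short steps need not be safe. We call $z$ a *breakdown point* if $\alpha$ is unique, $\langle g,d\rangle<0$, and
$$f(z(\sigma))>f(z)\quad\text{for every }\sigma\in\mathbb R.$$
Such a point is not $\tau$-stationary. The search (1.3) does not terminate there, and no other step-size rule can decrease $f$.

### 1.2 Known conditions on $\tau$

**Gradient-based methods.** Iterative hard thresholding is a descent method for every $\tau<1/L$ [3]. Hybrid methods [4, 5, 6] secure descent by taking a projected or proximal gradient step before any Newton step.

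**Newton-based methods.** NSLR takes Newton steps only. Its convergence is proved in [1, Theorem 3.4] for
$$\tau<c\lambda^2/(4L^3).\tag{1.4}$$
The methods in [7, 8] use the same kind of search, but switch to the gradient when a descent test fails. Their conditions have a similar form, with the constant of that test in place of $\lambda$.

The authors of [1] note that (1.4) is very restrictive for small $\lambda$. They also suggest extending NSLR to general strongly convex objectives. We know of no better sufficient condition than (1.4), and of no earlier example showing that $\tau$ must depend on $\lambda$ at all.

### 1.3 Our contributions

Let $0<\lambda<L$. Write $\mathcal F(\lambda,L)$ for the class of $C^2$ functions with $\lambda I\preceq\nabla^2f\preceq LI$. Write $\mathcal L(\lambda,L,R)$ for the subclass of objectives (1.1) with $\max_i\|x_i\|\le R$ whose sample matrix $X$ satisfies $\lambda+\|X\|^2/(4n)\le L$. We allow $R=\infty$. Put
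$$\kappa:=L/\lambda,\qquad K:=\min\{\kappa,\ R/\sqrt\lambda\}.$$
Throughout, $\tau$ is fixed and the starting point is feasible.

C1) On $\mathcal L(\lambda,L,R)$ with $R\ge\sqrt L$, the convergence threshold of NSLR has order
$$\frac{\ln(1+K)}{LK}$$
for fixed $c$ (Theorems 3.3 and 4.4). Thus the factor $\kappa^{-2}$ in (1.4) improves to $\kappa^{-1}\ln\kappa$ for arbitrary data, and to $\kappa^{-1/2}\ln\kappa$ when $R$ has order $\sqrt L$. Neither can be improved further, even from $z^0=0$. The restriction $R\ge\sqrt L$ is automatic when $L=\lambda+\|X\|^2/(4n)$, as in [1], and $\kappa\ge4/3$.

C2) On $\mathcal F(\lambda,L)$, the exact threshold for descent is the number $\tau_0$ given by
$$\frac1{\tau_0}=\frac L2+\frac{(L+\lambda)^2}{8\lambda}+\frac{\lambda(L-\lambda)^2}{2(L+\lambda)^2}.$$
For $\tau<\tau_0$, a suitable constant step gives a convergent descent method. For every $\tau>\tau_0$, some objective has a breakdown point (Theorems 3.2 and 4.1).

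C3) Exact line search always returns a step, even if $f$ increases. Its convergence threshold on $\mathcal F(\lambda,L)$ has order $1/(L\sqrt\kappa)$, beyond which it can cycle. Logistic data with no norm bound attain this order up to a factor $\ln\kappa$ (Theorems 3.4 and 4.5).

C4) With $\mu=1/2$, NSLR can converge only linearly, even under (1.4) (Theorem 4.6). So [1, Theorem 3.4 iii)] fails as stated. Taking $\mu<1/2$ restores the quadratic rate throughout the ranges of Theorem 3.3.

### 1.4 Organization and notation

Section 2 estimates a single step, Section 3 proves the convergence results, and Section 4 constructs the matching examples.

The vector $z_\alpha$ agrees with $z$ on $\alpha$ and is zero on the complement $\overline\alpha$. Norms are Euclidean or spectral, and $e_j$ is the $j$th unit vector. We specify datasets by the vectors $a_i$ and call $\langle a_i,z\rangle$ a margin. At the current point,
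$$\nu^2:=\langle v,Hv\rangle,\qquad q^2:=L\|u\|^2,\qquad D(h):=f(z+h)-f(z)-\langle g,h\rangle.$$
Finally, set
$$\delta:=\frac{L-\lambda}2,\qquad \bar L:=\frac{L+\lambda}2,\qquad \hat\sigma:=\frac{2\lambda}{L+\lambda},\qquad A:=\frac{2\lambda}{(L+\lambda)^2},$$
so that $1/\tau_0=L/2+A\delta^2+1/(4A)$.

## 2. Descent Estimates

In this section $f\in\mathcal F(\lambda,L)$, the point $z$ is feasible, and $\beta\supseteq{\rm supp}(z)$ has $s$ elements. From (1.2),
$$\|g_\alpha\|^2\le\|Hd\|^2\le2L(\nu^2+q^2),\qquad \lambda\|v\|\le\|g_\alpha\|+L\|u\|.\tag{2.1}$$
We first bound the cost of discarding coordinates. The comparison in the proof is the one used in [1, 8].

**Lemma 2.1.** We have
$$\langle g,u\rangle\le\|g_\alpha\|\|u\|-\|u\|^2/\tau,\tag{2.2}$$
$$2\langle g,u\rangle+\|u\|^2/\tau\le\tau(\|g_\alpha\|^2-\|g_\beta\|^2)\le\tau\|g_{\alpha\setminus\beta}\|^2.\tag{2.3}$$

**Proof.** The sets $\beta\setminus\alpha$ and $\alpha\setminus\beta$ have equal size. On the first $z=-u$, and on the second $z=0$. The choice of $\alpha$ therefore gives
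$$\|u+\tau g_{\beta\setminus\alpha}\|\le\tau\|g_{\alpha\setminus\beta}\|.$$
Pairing the vector on the left with $u$ yields (2.2). Squaring yields (2.3). ∎

The next lemma is a Kantorovich-type estimate. See [9] for related worst-case bounds without a sparsity constraint.

**Lemma 2.2.** We have
$$f(z(\hat\sigma))-f(z)\le\langle g,u\rangle+(L/2+A\delta^2)\|u\|^2-A\|g_\alpha\|^2.$$

**Proof.** The spectral bounds on $H$ give $\|(H-\bar LI)d\|\le\delta\|d\|$. Keeping only the entries in $\alpha$, we obtain $\|g_\alpha+\bar Lv\|\le\delta\|d\|$. Since $u\perp v$ and $\bar L^2-\delta^2=\lambda L$, this is equivalent to
$$\|g_\alpha\|^2+(L+\lambda)\langle g,v\rangle+\lambda L\|v\|^2\le\delta^2\|u\|^2.\tag{2.4}$$
Multiplying by $A$ gives
$$\hat\sigma\langle g,v\rangle+(L/2)\hat\sigma^2\|v\|^2\le A\delta^2\|u\|^2-A\|g_\alpha\|^2.$$
Now apply $D(h)\le L\|h\|^2/2$ to $h=u+\hat\sigma v$. ∎

Longer steps are safe for the logistic loss. To show this we use the inequality $|\phi'''|\le\phi''$, as in [10, 11], together with the boundedness of $\phi'$.

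**Lemma 2.3.** Define $(\sigma_0,N)$ in either of the following ways:

i) $\sigma_0=1/(4\kappa)$ and $N=1$;

ii) $\sigma_0=\ln(1+K)/(68K)$ and $N=\max\{1,\nu\}$, provided $f\in\mathcal L(\lambda,L,R)$.

Then
$$\|g_{\alpha\setminus\beta}\|^2\le4L\nu^2/N+2Lq^2,\tag{2.5}$$
$$D(2\sigma v)\le\sigma\nu^2/2\quad\text{for }0\le\sigma\le\sigma_0/N.\tag{2.6}$$

**Proof.** When $N=1$, (2.5) follows from (2.1). Otherwise $f$ is logistic and $N=\nu>1$. The ridge term contributes nothing to $g_{\alpha\setminus\beta}$, and $|\phi'|\le1$. Hence $\|g_{\alpha\setminus\beta}\|^2\le\|X\|^2/n\le4L$, which gives (2.5).

In case i), $D(2\sigma v)\le2\kappa\sigma^2\nu^2$, which proves (2.6).

In case ii), let $r(t,h):=\phi(t+h)-\phi(t)-\phi'(t)h$. From $|\phi'''|\le\phi''$ and $-1<\phi'<0$,
$$0\le r(t,h)\le\min\{e^{|h|}\phi''(t)h^2/2,\ |h|\}.$$
Put $T:=\frac12\ln(1+K)$ and $h_i:=2\sigma\langle a_i,v\rangle$. Then $\sigma_0=T/(34K)$, and $T\le\sinh T$ gives $e^T\sigma_0\le1/68$. The ridge term and the samples with $|h_i|\le T$ together contribute at most
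$$2e^T\sigma^2\nu^2\le\sigma\nu^2/34$$
to $D(2\sigma v)$.

If $K=R/\sqrt\lambda$, there are no other samples, because $|h_i|\le2\sigma K\nu\le T$. If $K=\kappa$, the other samples contribute at most
$$\frac1{nT}\sum_ih_i^2\le\frac{16\sigma^2L\|v\|^2}T\le\frac{16\kappa\sigma^2\nu^2}T\le\frac{16}{34}\sigma\nu^2.$$
Adding the two contributions proves (2.6). ∎

## 3. Convergence Analysis

A superscript $k$ marks the quantities of iteration $k$. If some $d^k=0$, then $z^k$ is $\tau$-stationary, and we regard the sequence as constant from there on.

**Lemma 3.1.** Let $f\in\mathcal F(\lambda,L)$. If all steps lie in $[0,1]$, the iterates are bounded and $d^k\to0$, then $z^k$ converges to a $\tau$-stationary point.

**Proof.** Let $z^*$ be the limit of a subsequence, along which we may take $\alpha$ constant. Passing to the limit gives $z^*_{\overline\alpha}=0$, $(\nabla f(z^*))_\alpha=0$ and $\alpha\in\Sigma_s(z^*-\tau\nabla f(z^*))$. So $z^*$ is $\tau$-stationary. It is also the unique minimizer of $f$ on a coordinate subspace, so there are finitely many accumulation points. Since $\|z^{k+1}-z^k\|\le\|d^k\|\to0$, there is only one. ∎

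### 3.1 Monotone steps

**Theorem 3.2 (Constant step).** Let $f\in\mathcal F(\lambda,L)$ and $0<\tau<\tau_0$. From any feasible point, the iteration $z^{k+1}=z^k(\hat\sigma)$ decreases $f$ whenever $d^k\ne0$ and converges to a $\tau$-stationary point.

**Proof.** Lemma 2.2 and (2.2) give
$$f(z(\hat\sigma))-f(z)\le-A\Big(\|g_\alpha\|-\frac{\|u\|}{2A}\Big)^2-\Big(\frac1\tau-\frac1{\tau_0}\Big)\|u\|^2.$$
The right side is a negative definite form in $(\|g_\alpha\|,\|u\|)$. By (2.1), it is at most a fixed negative multiple of $\|d\|^2$. Thus the iterates are bounded and $d^k\to0$, and Lemma 3.1 applies. ∎

**Theorem 3.3 (Armijo steps).** Suppose that
$$f\in\mathcal F(\lambda,L),\ \ 0<\tau\le\frac c{64L\kappa},\qquad\text{or}\qquad f\in\mathcal L(\lambda,L,R),\ \ 0<\tau\le\frac{c\ln(1+K)}{1088\,LK}.$$

i) From any feasible point, every search (1.3) terminates and $z^k$ converges to a $\tau$-stationary point $z^*$.

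ii) Suppose also that $\mu<1/2$ and that $\nabla^2f$ is $M$-Lipschitz. (Such an $M$ exists for every logistic objective.) Then, for all large $k$,
$$\|z^{k+1}-z^*\|\le\frac M{2\lambda}\|z^k-z^*\|^2.$$

**Proof.** i) In both cases $\tau L\le c\sigma_0/16\le1/16$. Let $c\sigma_0/N\le\sigma\le\sigma_0/N$. By (2.3) and (2.5),
$$\langle g,u\rangle\le\frac{2\tau L}N\nu^2+\Big(\tau L-\frac1{2\tau L}\Big)q^2\le\frac\sigma8\nu^2-7q^2.$$
By (1.2),
$$\langle g,v\rangle=-\nu^2-\langle v,Hu\rangle\le-\nu^2+\nu q\le-\tfrac34\nu^2+q^2.$$
Hence $\langle g,d\rangle\le-\frac58\nu^2-6q^2\le-\frac\lambda2\|d\|^2$.

Convexity and (2.6) give
$$D(u+\sigma v)\le\tfrac12D(2u)+\tfrac12D(2\sigma v)\le q^2+\sigma\nu^2/4.$$
Therefore
$$\begin{aligned}f(z(\sigma))-f(z)-\tfrac\sigma2\langle g,d\rangle&=\tfrac\sigma2\langle g,v\rangle+(1-\tfrac\sigma2)\langle g,u\rangle+D(u+\sigma v)\\&\le(-\tfrac38+\tfrac18+\tfrac14)\sigma\nu^2+(\tfrac12-\tfrac72+1)q^2\le0.\end{aligned}$$
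So (1.3) holds on $[c\sigma_0/N,\sigma_0/N]$, an interval that contains a power of $c$. The accepted step is at least $c\sigma_0/N$, and $f$ decreases by at least $\mu c\sigma_0\lambda\|d\|^2/(2N)$.

The iterates thus stay in a compact level set, on which $N$ is bounded by (2.1). Hence $d^k\to0$, and Lemma 3.1 applies.

ii) We adapt the classical unit-step argument [1, 12]. Let $k$ be large, and put $e:=z-z^*$ and $g^*:=\nabla f(z^*)$. Then ${\rm supp}(z^*)\subseteq{\rm supp}(z^{k+1})\subseteq\alpha$. If $\|z^*\|_0=s$, then $\alpha={\rm supp}(z^*)$ and $u=0$. Otherwise $\tau$-stationarity gives $g^*=0$.

In either case $e+d$ is supported on $\alpha$ and $(H(e+d))_\alpha=(He-g+g^*)_\alpha$. Hence
$$\|e+d\|\le M\|e\|^2/(2\lambda).\tag{3.1}$$
In the first case $\langle g+Hd,d\rangle=0$. In the second, $g+Hd=(g-He)+H(e+d)=O(\|d\|^2)$. Taylor's theorem now gives
$$f(z+d)-f(z)-\mu\langle g,d\rangle=-(\tfrac12-\mu)\langle d,Hd\rangle+O(\|d\|^3)\le0.$$
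The unit step is accepted, and (3.1) is the claim. ∎

The constants are not optimized, but the gain is large for small $\lambda$. For $L=1$, $R=2$, $c=1/2$ and $\lambda=10^{-8}$, the bound (1.4) is about $10^{-17}$, whereas Theorem 3.3 allows $\tau=2\cdot10^{-7}$.

### 3.2 Exact line search

Now let $\sigma$ minimize $f(z(\sigma))$ over $[0,1]$. Since $f$ may increase, we use a potential modelled on the forward–backward envelope [13].

**Theorem 3.4.** Let $f\in\mathcal F(\lambda,L)$ and $0<\tau\le1/(3L\sqrt\kappa)$. From any feasible point, the iteration with exact line search converges to a $\tau$-stationary point.

**Proof.** Let $\beta$ be the index set of the preceding iteration. At $k=0$, take any $s$-element superset of the support. Define
$$\Phi:=f(z)-(\tau/2)\|g_\beta\|^2.$$
Write $z^+,g^+,\Phi^+$ for the next values, and put
$$\Delta:=f(z+u)-f(z^+)\ge0,\qquad E:=\Delta+L\|u\|^2.$$

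Convexity gives $f(z+u)\ge f(z)+\langle g,u\rangle$, and the line search gives $f(z^+)\le f(z(\hat\sigma))$. Since $A\delta^2\le L/2$, Lemma 2.2 yields
$$\|g_\alpha\|^2\le E/A\le2L\kappa E.$$

Optimality of the step gives $\langle g^+,z+u-z^+\rangle\ge0$. Every convex $L$-smooth function satisfies [14, Theorem 2.1.5]
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\|\nabla f(x')-\nabla f(x)\|^2/(2L).$$
Hence $\|\nabla f(z+u)-g^+\|^2\le2L\Delta$, and
$$\|g-g^+\|\le L\|u\|+\sqrt{2L\Delta}\le\sqrt{3LE}.$$

Finally, smoothness, (2.3) and $\tau\le1/(3L)$ give
$$f(z^+)-f(z)\le\langle g,u\rangle+\tfrac L2\|u\|^2-\Delta\le\tfrac\tau2(\|g_\alpha\|^2-\|g_\beta\|^2)-E.$$
Combining these estimates,
$$\begin{aligned}\Phi^+-\Phi&\le-E+\tfrac\tau2(\|g_\alpha\|^2-\|g^+_\alpha\|^2)\le-E+\tau\|g_\alpha\|\|g-g^+\|\\&\le-(1-\tau L\sqrt{6\kappa})E\le-E/6.\end{aligned}$$

Let $f_{\min}$ be the unconstrained minimum. From $\|g\|^2\le2L(f(z)-f_{\min})$ we get $\Phi-f_{\min}\ge\frac23(f(z)-f_{\min})$. So the iterates are bounded and $E^k\to0$. By (2.1), $d^k\to0$, and Lemma 3.1 applies. ∎

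## 4. Worst-case Examples

We use two normalizations. Multiplying $f$ by a positive constant and dividing $\tau$ by it leaves the iterates unchanged. In (1.1), replacing $(a_i,z,\tau)$ by $(a_i/\sqrt\lambda,\sqrt\lambda z,\lambda\tau)$ reduces to $\lambda=1$ and preserves $\kappa$, $K$, $R/\sqrt L$ and $\tau L$.

### 4.1 Breakdown of the line search

**Theorem 4.1.** For every $\tau>\tau_0$, some analytic $f\in\mathcal F(\lambda,L)$ with $p=3$ and $s=2$ has a breakdown point.

**Proof.** Put $\zeta:=2A$ and $b:=1-\delta^2\zeta^2$. Since $\delta\zeta=\hat\sigma(1-\hat\sigma)$, we have $\hat\sigma\le b<1$. For small $\varepsilon>0$, set
$$z=(2\tau,0,\zeta),\qquad g=(0,-1,\zeta/\tau-1+\varepsilon).$$
Then $z-\tau g=\tau(2,1,1-\varepsilon)$, so $\alpha=\{1,2\}$ and $u=-\zeta e_3$. Choose $v=(v_1,v_2,0)$ with
$$v_2=b/\bar L,\qquad\|v\|^2=b/(\lambda L).$$
This is possible because $b\le1$ and $\bar L^2\ge\lambda L$.

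With $d=u+v$, equality holds in (2.4), so $\|g_\alpha+\bar Lv\|=\delta\|d\|$. Hence some reflection $I-2ww^T$, with $\|w\|=1$, maps $\delta d$ to $-(g_\alpha+\bar Lv)$. The matrix
$$H:=\bar LI+\delta(I-2ww^T)=LI-(L-\lambda)ww^T$$
then satisfies $(g+Hd)_\alpha=0$. Define
$$f(z+h):=\langle g,h\rangle+\frac L2\|h\|^2-(L-\lambda)\varepsilon^2\ln\cosh\frac{\langle w,h\rangle}\varepsilon.$$
This function lies in $\mathcal F(\lambda,L)$ and has gradient $g$ and Hessian $H$ at $z$. So $d$ is the direction (1.2), and
$$\langle g,d\rangle<\zeta-v_2=(\hat\sigma-b)/\bar L\le0.$$

The subtracted term in $f$ is at most $L\varepsilon\|h\|\le L\varepsilon(1+\|h\|^2)/2$. Insert $h=u+\sigma v$ and minimize the resulting quadratic lower bound over $\sigma\in\mathbb R$. As $\varepsilon\to0$, its minimum tends to
$$\zeta-\frac{\zeta^2}\tau+\frac{L\zeta^2}2-Ab=\zeta^2\Big(\frac1{\tau_0}-\frac1\tau\Big)>0.$$
Thus $z$ is a breakdown point for small $\varepsilon$. ∎

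For logistic data we also make the method reach the breakdown point from the origin. In the next example, the first step gives two outliers such large margins that they barely affect the Hessian. The second direction runs into one of them before the cost of a discarded feature is recovered.

**Example 4.2.** Let $\lambda=1$, $p=5$, $s=4$, $n=6m+2$ and $\rho\ge\sqrt n$. Put
$$\gamma:=-\frac{\phi'(0)-2\phi'(6/5)+\phi'(12/5)}6,\qquad\varepsilon:=\frac{6\ln n}{\gamma n},\qquad\tau:=\frac\varepsilon{\gamma\rho^2}.$$
Here $\gamma>0$ because $\phi'$ is strictly concave on $[0,\infty)$. Take $m$ copies of each of
$$e_1,\quad e_2,\quad\rho(0,0,0,1,2),\quad\rho(0,0,1,-2,-4),\quad\rho(0,0,2,1,2),\quad\rho\varepsilon e_4,$$
and add the two outliers $(25\ln n,\pm Wn,0,0,0)$.

**Lemma 4.3.** There are absolute constants $W>0$ and $n_0$ with the following property. For $n\ge n_0$ and $\rho\ge\sqrt n$, NSLR on Example 4.2 takes a unit step from $z^0=0$ to a breakdown point.

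**Proof.** All limits are taken as $n\to\infty$ with $W$ fixed, uniformly in $\rho\ge\sqrt n$.

*The first step.* Only the fifth entry of $\sum_ia_i$ is zero, so the first index set is $\{1,2,3,4\}$. Since $\phi''$ is largest at zero, $\nabla^2f\preceq\nabla^2f(0)$ everywhere. Hence $f(d^0)\le f(0)+\frac12\langle g^0,d^0\rangle$, and the unit step is accepted.

The first four columns of the data are orthogonal. So $z:=z^1$ has entries
$$z_j=\frac{2\sum_ia_{ij}}{4n+\sum_ia_{ij}^2}\quad(j\le4),\qquad z_5=0.$$
In particular,
$$z_1\to\frac2{25},\qquad nz_2\to\frac1{6W^2},\qquad\rho z_3\to\frac65,\qquad\frac{\rho z_4}\varepsilon\to\frac13.$$

*The second index set.* Both outliers have margin $(2+o(1))\ln n$. Since $|\phi'(t)|$ and $\phi''(t)$ are at most $e^{-t}$, the outliers contribute $o(1)$ to $g$ and $H$. The third, fourth and fifth sample types have margins tending to $0$, $6/5$ and $12/5$. Thus $g_1$ and $g_3/\rho$ converge, and
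$$g_2\to-1/12,\qquad g_4/\rho\to-\gamma,\qquad g_5/\rho\to-2\gamma.$$
The last two entries of $z-\tau g$ are $(4/3+o(1))\varepsilon/\rho$ and $(2+o(1))\varepsilon/\rho$, both of which are $o(1/n)$. The first entry tends to $2/25$, and the second exceeds $z_2$. So $\alpha=\{1,2,3,5\}$ is the only choice, and
$$\langle g,u\rangle=-g_4z_4=(2+o(1))\frac{\ln n}n.\tag{4.1}$$

*The second direction.* The objective is a function of $(z_1,z_2)$ plus a function of $(z_3,z_4,z_5)$. The Hessian of the first part tends to ${\rm diag}(1+\phi''(2/25)/6,\ 25/24)$. Hence $v_1$ converges and $v_2\to2/25$.

The Hessian of the second part, divided by $\rho^2$, also converges. Its limit is positive definite on the coordinates $\{3,5\}$, because $(0,2)$ and $(1,-4)$ are independent. Since $\rho u\to0$, both $\rho v_3$ and $\rho v_5$ converge. Consequently $\langle g,v\rangle\to-B$ for some $B>0$ that does not depend on $W$. Fix $W:=50B$. By (4.1), $\langle g,d\rangle<0$ for large $n$.

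*The line search.* At $z(\sigma)$, the outlier with the minus sign has margin $t-\sigma S$, where
$$t=(2+o(1))\ln n,\qquad S=(4B+o(1))n.$$
All other terms of $f$ are convex. With $r\ge0$ as in Lemma 2.3, we therefore have
$$f(z(\sigma))-f(z)\ge\langle g,u\rangle+\sigma\langle g,v\rangle+r(t,-\sigma S)/n.\tag{4.2}$$
If $\sigma\le2t/S$, then $\sigma\langle g,v\rangle\ge-(1+o(1))(\ln n)/n$. By (4.1), the right side of (4.2) is positive.

If $h:=\sigma S\ge2t$, then for large $n$,
$$r(t,-h)\ge h-t-e^{-t}(1+h)\ge h/3.$$
The last two terms of (4.2) then sum to at least $\sigma(B/3+o(1))>0$. This covers every real $\sigma$. ∎

**Theorem 4.4.** There is an absolute constant $C_0$ such that the following holds. If $R\ge\sqrt L$ and
$$\frac{C_0\ln(1+K)}{LK}\le\tau\le\frac1L,$$
then for some $f\in\mathcal L(\lambda,L,R)$ with $p=5$ and $s=4$, NSLR moves from $z^0=0$ to a breakdown point in one step. The same $f$ works for all $c\in(0,1)$ and $\mu\in(0,1/2]$.

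**Proof.** Normalize $\lambda=1$, so that $K=\min\{L,R\}$. Call $n$ admissible if $n\ge\max\{n_0,12\}$ and $n\equiv2\pmod6$. Bounding $\|X\|^2$ by $\sum_i\|a_i\|^2$ shows that Example 4.2 lies in
$$\mathcal L(1,\ C_1\rho^2,\ C_1\max\{\rho,n\})$$
for an absolute constant $C_1\ge1$. The example has the prescribed $\tau$ when $\rho=\rho_n$, where $\rho_n^2:=6\ln n/(\gamma^2n\tau)$.

Take the least admissible $n$ with $\rho_n^2\le L/C_1^2$. If $n$ is the first admissible integer, then $\tau\le1/L$ makes $\rho_n^2$ at least an absolute multiple of $L$. Otherwise $\rho_n^2\ge\rho_{n-6}^2/2>L/(2C_1^2)$. In both cases $\rho_n^2\ge c_1L$ for an absolute constant $c_1\in(0,1/C_1]$.

The hypothesis implies $K/\ln(1+K)\ge C_0$. If $C_0$ is large enough, the interval $[c_1K/2,c_1K]$ therefore contains an admissible $n'$, and
$$\rho_{n'}^2\le\frac{12L}{\gamma^2c_1C_0}\le\frac L{C_1^2}.$$
Hence $n\le c_1K$. It follows that
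$$n\le\rho_n^2,\qquad C_1n\le R,\qquad C_1\rho_n\le\sqrt L\le R,\qquad C_1\rho_n^2\le L.$$
So the example belongs to $\mathcal L(1,L,R)$, and Lemma 4.3 applies. ∎

### 4.2 Cycles under exact line search

**Theorem 4.5.** With $p=3$ and $s=2$, the iteration with exact line search has a cycle of length two, with unique index sets, in each of the following cases:

i) for some $f\in\mathcal F(\lambda,L)$, whenever $\kappa\ge64$ and $\tau\ge20/(L\sqrt\kappa)$;

ii) for some $f\in\mathcal L(\lambda,L,\infty)$ and some $\tau\le50\ln\kappa/(L\sqrt\kappa)$, whenever $\kappa$ is sufficiently large.

**Proof.** i) Normalize $L=1$ and put $\eta:=1/8-\lambda>1/10$. Let $\zeta$ be the positive root of
$$(\kappa/32-1/2)\zeta^2-2\eta\zeta-1/4=0.\tag{4.3}$$
The left side is positive at $4/\sqrt\kappa$, so $\zeta<4/\sqrt\kappa<2\eta\tau$. Set $b:=\eta+\zeta/2+1/(4\zeta)$. Then (4.3) says that $b+\eta=\zeta/(32\lambda)$.

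Since $\eta<1/6$, there is a smooth even function $h$ with $0\le h''\le1/6$, $h'(1+\zeta)=\eta$ and $h''(1+\zeta)=0$. For a large constant $Z$, define
$$f(z):=\frac\lambda2(z_1-Z)^2+\frac{z_2^2+z_3^2}4-b(z_2+z_3)+h(z_1-Z+z_2-z_3).$$
Then $f\in\mathcal F(\lambda,1)$. At $z=(Z+1,\zeta,0)$,
$$g=\Big(\frac18,\ -\frac1{4\zeta},\ -b-\eta\Big),\qquad H={\rm diag}\Big(\lambda,\frac12,\frac12\Big).$$
The first coordinate is selected because $Z$ is large. The third is preferred to the second because $\zeta<2\eta\tau$. Thus $v=(-2,0,\zeta)/(16\lambda)$, and the step $\sigma=16\lambda$ leads to $z'=(Z-1,0,\zeta)$.

The gradient at $z'$ is $(-1/8,-b-\eta,-1/(4\zeta))$. It is orthogonal to $v$, so the step is exact. The symmetry $z\mapsto(2Z-z_1,z_3,z_2)$ of $f$ shows that the next step returns to $z$.

ii) Normalize $\lambda=1$. Let $n=2m+2$ be the largest even integer not exceeding $\kappa/5$, and put $\varepsilon:=(\ln n)/n$ and $\tau:=4\varepsilon/\sqrt n$. For large $\kappa$, this $\tau$ satisfies the stated bound.

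Let $\xi\in\mathbb R^3$ range over a small fixed ball around $\xi^*:=(1,16,1/4)/\sqrt2$. Take $m$ copies of each of $\sqrt ne_2$ and $\sqrt ne_3$, and add the two samples $\pm w$, where $w:=n(\xi_1,2,-2)$. Then $1+\|X\|^2/(4n)\le5n\le L$. The objective is invariant under $Jz:=(-z_1,z_3,z_2)$.

Set
$$z=\varepsilon(2,\xi_2/\sqrt n,0),\qquad u=-z_2e_2,\qquad v=\xi_3(-4,0,\xi_2/\sqrt n),\qquad d=u+v.$$
Then $z+u+(\varepsilon/\xi_3)v=Jz$. This is an exact step along the Newton direction for $\alpha=\{1,3\}$ if the vector
$$F_n(\xi):=\Big((g+Hd)_1,\ \frac{(g+Hd)_3}{\sqrt n},\ \frac{\langle Jg,v\rangle}{\xi_3}\Big)$$
vanishes.

We have $\langle w,z\rangle=2\xi_1\ln n+o(1)$, with $2\xi_1>1.4$. So the samples $\pm w$ contribute $o(1)$ to $H$, and $\theta:=\tanh(\langle w,z\rangle/2)\to1$. The gradient is
$$g_1=\theta\xi_1+2\varepsilon,\qquad g_2=2\theta+\frac m{\sqrt n}\phi'(\varepsilon\xi_2)+z_2,\qquad g_3=-2\theta-\frac m{2\sqrt n}.$$
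Also $H_{11}\to1$ and $H_{33}/n\to1/8$. Hence the continuous maps $F_n$ converge uniformly on the ball to
$$\big(\xi_1-4\xi_3,\ \ \xi_2\xi_3/8-1/4,\ \ 4\xi_1-\xi_2/4\big).$$
This limit vanishes at $\xi^*$, where its Jacobian determinant is $\xi_2^*/32+2\xi_3^*>0$. By the stability of the Brouwer degree, $F_n$ has a zero $\xi=\xi^*+o(1)$ for large $n$. Fix such a zero.

It remains to check the index set. All entries of $z-\tau g$ are positive. The first is $(2+o(1))\varepsilon$ and the other two are $(1+o(1))\varepsilon$. The third exceeds the second by
$$\tau(g_2-g_3)-z_2\ge4\theta\tau-z_2=(16-8\sqrt2+o(1))\varepsilon/\sqrt n>0.$$
So $\alpha=\{1,3\}$ and the method moves from $z$ to $Jz$. By symmetry it then moves back. ∎

### 4.3 Linear convergence

The proof of the quadratic rate in [1] invokes a unit-step theorem from [12]. The classical unit-step argument requires $\mu<1/2$, and the next result shows that this cannot be relaxed.

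**Theorem 4.6.** Let $\mu=1/2$, $c\in(0,1)$, $\lambda=1$ and $s=2$. Take the three samples $a_i=\varepsilon b_i$, where
$$b_1=(6,-2,0),\qquad b_2=(-7,9,0),\qquad b_3=(4,-4,0).$$
If $\varepsilon>0$ is small enough in terms of $c$, then for every $\tau\in(0,1]$, NSLR started at $z^0=0$ converges to the global minimizer $z^*$ with
$$\|z^{k+1}-z^*\|/\|z^k-z^*\|\to1-c.$$

**Proof.** Constants in $O(\cdot)$ depend only on $c$. Since $\sum_ib_i=(3,3,0)$, the first index set is $\{1,2\}$. As in Lemma 4.3, the first step is a unit step. It gives $z^1=(\varepsilon/2)(1,1,0)+O(\varepsilon^3)$, with margins $\varepsilon^2(2,1,0)+O(\varepsilon^4)$.

We have $\phi'(t)=-1/2+t/4-t^3/48+O(t^5)$, and $z^1$ annihilates the linearization of $\nabla f$ at zero. Hence
$$g^1=-\frac{\varepsilon^7}{144}w+O(\varepsilon^9),\qquad w:=8b_1+b_2=(41,-7,0).$$
The unconstrained minimizer has third entry zero, so it equals $z^*$. Since $\nabla^2f=I+O(\varepsilon^2)$ everywhere,
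$$z^*-z^1=\varepsilon^7w/144+O(\varepsilon^9).$$

Within distance $\varepsilon^6$ of $z^*$, the expansion $\phi'''(t)=-t/8+O(t^3)$ gives
$$\nabla^3f(z)[h,h,h]=-\frac{\varepsilon^5}{24}\Big(2\langle b_1,h\rangle^3+\langle b_2,h\rangle^3+O(\varepsilon^2)\|h\|^3\Big).$$
At $h=w$, the first two terms in the bracket sum to $2\cdot260^3-350^3<0$. So for small $\varepsilon$ the third derivative is positive for every nonzero $h$ within a fixed angle $\theta_0$ of $w$.

Put $h^k:=z^*-z^k$. Suppose inductively that $0<\|h^k\|\le\|h^1\|$ and that $h^k$ lies within angle $\theta_0/2$ of $w$. Then $\alpha=\{1,2\}$, $u=0$ and $d=h^k+O(\|h^k\|^2)$. For $\sigma\in(0,1]$ and some intermediate point $\tilde z$,
$$f(z+\sigma d)-f(z)-\frac\sigma2\langle g,d\rangle=-\frac{\sigma(1-\sigma)}2\nu^2+\frac{\sigma^3}6\nabla^3f(\tilde z)[d,d,d].$$
This is positive at $\sigma=1$ and negative at $\sigma=c$. Therefore
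$$h^{k+1}=(1-c)h^k+O(\|h^k\|^2).$$
The norms decrease geometrically, so the total change of direction is $O(\sum_k\|h^k\|)=O(\varepsilon^7)$. The initial angle to $w$ is $O(\varepsilon^2)$, so the induction continues for all $k$. The last display then gives the stated ratio. ∎

## 5. Conclusion

The condition (1.4) can be relaxed by a factor of order $\kappa$ for general strongly convex objectives. For logistic regression the factor is $\kappa\ln\kappa$, and it is $\kappa^{3/2}\ln\kappa$ when $R$ has order $\sqrt L$. No rule that decreases $f$ along the NSLR search line can do better in the worst case. Exact line search still needs a $\tau$ that depends on $\lambda$, both for general objectives and for logistic data with no norm bound. Taking only Newton steps in this way therefore has a cost that gradient thresholding does not have.

These are worst-case results for fixed $\tau$. They do not cover typical data or the adaptive rule used in the experiments of [1]. For exact line search on logistic data, the remaining factor $\ln\kappa$ and the dependence on $R$ are open.
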